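# From Signal Detection to Minimax Variable Selection in Gaussian Matrix Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In imaging genetics, a large matrix response is regressed on many correlated predictors in order to find the few whose coefficient matrices are nonzero. We characterize the sample size that this requires, for Gaussian errors and an arbitrary class of nonzero coefficient matrices. Let $\nu^\star$ be the sample size needed to test a single coefficient matrix at Bonferroni error levels. Exact selection, in the sense of vanishing Hamming risk, is impossible below $\nu^\star$. As the number of predictors grows, it is possible with $O(\nu^\star)$ observations if the sparse eigenvalues of the design are bounded below, and with $\{1+o(1)\}\nu^\star$ observations if they tend to one. This general selector uses the error covariance and an exhaustive search.

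We also give a polynomial-time algorithm for designs with bounded sparse condition number, when the sample size is at least of the order of the sparsity times the logarithm of the number of predictors. It attains the minimax selection rate for unstructured coefficients under any unknown nonsingular error covariance, and for low-rank or spatially localized coefficients under white noise. For the class defined by one large pixel, under an isotropic random design and white noise, we find the exact exponent of a statistical–computational gap, assuming the hypergraphic planted clique conjecture.

**Keywords:** Computational threshold, Gaussian isoperimetry, Matrix linear regression, Minimax risk, Variable selection

## 1. Introduction

Large biomedical studies record an image and a long vector of genetic markers for each subject. A basic question is which markers affect the image. A marker may act weakly on every pixel, on a small region, or through a low-rank pattern, and each possibility calls for a different statistic. Much is known about testing one marker against such alternatives. Selection is more delicate, because the markers are correlated and the effect of one can hide the effect of another.

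Kong et al. (2020) ranked the predictors of a matrix linear regression by the spectral norms of their marginal coefficient matrices. Like all marginal screening (Fan and Lv, 2008), this can miss a predictor whose marginal effect cancels. Hao et al. (2021) therefore fitted the predictors jointly, by sparsity-restricted least squares. They proved selection consistency under a lower bound on the average signal per pixel, and studied minimax rates for estimation. Their work leaves open how weak a coefficient matrix can be and still be selected. It also leaves open whether joint selection can retain the power of a test that exploits the structure of the image.

Existing answers concern special designs or special classes. For independent observations, which correspond to an orthogonal design, selection is well understood through its connection with testing (Ingster and Stepanova, 2014; Butucea et al., 2018, 2023). Ndaoud and Tsybakov (2020) carried this connection to scalar responses with Gaussian designs. For $d$ correlated predictors and $p\times q$ responses with white noise, standard group Lasso guarantees require $n\|B_j\|_F^2\gtrsim pq+\log d$ and an incoherence condition (Lounici et al., 2011; see also Obozinski et al., 2011). Hard-thresholding results for sparse blocks likewise assume that each block is large enough to be estimated (Liu et al., 2025). In additive models, Wahl (2014) reached the smaller testing rate for unstructured blocks by exhaustive search.

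Our contribution has three parts. The errors are Gaussian throughout.

(i) We show that selection has the same sample size threshold as testing one coefficient matrix. This holds for every class of coefficient matrices and every known nonsingular error covariance, with no restriction on $p$ and $q$. The thresholds agree up to a constant when the lower sparse eigenvalue is bounded away from zero, and their ratio tends to one under asymptotic restricted isometry. The proof converts any test into a joint selector.

(ii) We give a polynomial-time algorithm for well-conditioned designs with $n\gtrsim\tau\log d$, where $\tau$ bounds the sparsity. For unstructured coefficients and unknown error covariance $\Sigma$, it succeeds at the optimal level
$$n\|B_j\|_F^2\asymp\|\Sigma\|_F\sqrt{\log d}+\|\Sigma\|_{op}\log d .$$
For white noise this replaces $pq$ by $\sqrt{pq\log d}$. Under white noise the algorithm is also rate optimal for low-rank and for localized coefficients.

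(iii) We show that the conversion in (i) cannot always be made efficient, assuming the hypergraphic planted clique conjecture. Suppose each active predictor has a pixel with $nb^2\ge n^\beta$, the noise is white, the design is isotropic and $\tau=n^\alpha$ with $\alpha<1$. With polynomially large dimensions, selection is possible for every $\beta>0$, but the polynomial-time boundary is $\beta=\alpha-1/2$.

Section 2 describes the two procedures. Section 3 gives their theoretical properties, and Section 4 treats the computational threshold. All proofs are in the Appendix.

## 2. Methods

### 2.1 The model and the detection number

We observe
$$Y_i=\sum_{j=1}^d x_{ij}B_j^\star+U_i\in\mathbb R^{p\times q},\qquad i=1,\dots,n. \tag{1}$$
Matrices are identified with their vectorizations. The $U_i$ are independent $N(0,\Sigma)$ with $\Sigma$ nonsingular. The design is fixed and normalized so that $x_j=n^{-1/2}(x_{1j},\dots,x_{nj})^\top$ is a unit vector.

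For $A\subset\{1,\dots,d\}$, let $x_A$ have columns $x_j$, $j\in A$. Let $G_A=x_A^\top x_A$, and let $P_A^\perp$ project onto the orthogonal complement of these columns. For $v\in\mathbb R^n$ put
$$Y(v)=n^{-1/2}\sum_i v_iY_i .$$
This matrix has mean $\sum_j\langle v,x_j\rangle B_j^\star$, and its covariance with $Y(v')$ is $\langle v,v'\rangle\Sigma/n$. The least squares coefficients of model $A$ are $\hat B_j(A)=Y(x_AG_A^{-1}e_j)$.

We use the sparse eigenvalue condition of order $s\le d$.

**(C1)** For $|A|\le s$, the eigenvalues of $G_A$ lie in $[\kappa_1,\kappa_2]$, where $0<\kappa_1\le1\le\kappa_2$. We write $\kappa=\kappa_2/\kappa_1$.

Throughout, $d\ge100$ and $1\le\tau\le d/2$. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$.

Let $\mathcal C$ be any nonempty set of nonzero $p\times q$ matrices. Let $\mathcal B_\tau(\mathcal C)$ consist of the coefficient arrays whose active set $S=\{j:B_j^\star\ne0\}$ has size at most $\tau$, with $B_j^\star\in\mathcal C$ for $j\in S$. The minimax Hamming risk is
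$$\mathcal R=\inf_{\hat S}\sup_{\mathcal B_\tau(\mathcal C)}E|\hat S\triangle S|,$$
where selectors may be randomized. The Hamming risk of a selector dominates $pr(\hat S\ne S)$.

**Definition 1** The *detection number* $\nu^\star$ is the infimum of those $\nu>0$ for which some test $\phi:\mathbb R^{p\times q}\to[0,1]$ satisfies
$$E\phi(\xi)\le\frac1{2d},\qquad \sup_{b\in\mathcal C}E\{1-\phi(b+\xi)\}\le\frac1{2\tau},\qquad \xi\sim N(0,\Sigma/\nu). \tag{2}$$

The detection number does not involve the design. Since noise can be added, a test satisfying (2) exists for every $\nu>\nu^\star$.

### 2.2 A selector built from an arbitrary test

A test says nothing about means outside $\mathcal C\cup\{0\}$, so it cannot be trusted in a model that omits an active predictor. We therefore judge a candidate by how the test behaves in all of its supersets. Let $\theta>0$, let $\Phi$ be the standard normal distribution function, and put
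$$\sigma=(1+12\theta)^{-1},\qquad\bar\sigma=(1-\sigma^2)^{1/2},\qquad\nu=n\kappa_1\sigma^2,\qquad\eta=\theta/(1+\theta).$$

**Algorithm 1** (*Test-Based Selector*)

*Step 1.* Take $\phi$ and $\xi$ as in (2) for this $\nu$, and define
$$g(y)=\frac{\bar\sigma}{\sigma}\,\Phi^{-1}\{E\phi(y+\bar\sigma\xi)\}+3+12\theta+2\theta\sqrt{2\log d}.$$

*Step 2.* For each $A$ with $|A|\le2\tau$, add to $\{\hat B_j(A)\}_{j\in A}$ independent centered Gaussian noise with covariance $(\kappa_1^{-1}I-G_A^{-1})\otimes\Sigma/n$. Call the result $\{Z_j(A)\}$, and set $N(A)=\{j\in A:g(Z_j(A))\le0\}$.

*Step 3.* Output a set $M$ of size at most $\tau$ that minimizes
$$z(M)=\max_{A\supseteq M,\ |A|\le2\tau}\ \max\Big\{\eta|A\setminus M|-|N(A)\setminus M|,\ \ |N(A)\cap M|-\frac\eta2|A\setminus M|\Big\}.$$

Thus a fixed fraction of any added predictors should test negative, while few members of $M$ may do so. Step 1 is the Gaussian smoothing used to certify robustness of classifiers (Salman et al., 2019). Building an estimator from tests follows the tradition of Le Cam and Birgé (see Birgé, 2006).

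### 2.3 A polynomial-time algorithm

Let $h$ be a real-valued score of a matrix, such as its squared Frobenius norm. For any $A$ and $j$, let $v_j(A)$ be the unit vector proportional to $P^\perp_{A\setminus\{j\}}x_j$, and define
$$h_j(A)=h\{Y(v_j(A))\}.$$
The normalization gives all these matrices the same noise distribution. This matters because the noise may have a much larger norm than the signal.

Let $L=\lceil2\kappa^2\log(36\kappa^3)\rceil$. A *sweep with batch size $\ell$* transforms a set $T$ of size $k$ as follows. Start from $A=T$. Repeat $L$ times the operation of adding to $A$ the $\ell$ indices $j\notin A$ with the largest $h_j(A)$. Then keep the $k$ indices $j\in A$ with the largest $h_j(A)$.

**Algorithm 2** (*Score Pursuit*) For $k=0,1,\dots,\tau$, do the following.

*Step 1.* Starting from any set of size $k$, perform $k^2+1$ sweeps with batch size $k$.

*Step 2.* Perform one sweep with each of the batch sizes $k-1,\dots,1$. Call the result $T_k$, with $T_0=\emptyset$.

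*Step 3.* Draw $d^2$ independent uniform unit vectors $w_l$ orthogonal to $x_{T_k}$. Stop and output $T_k$ if $k=\tau$ or
$$\max_{j\notin T_k}h_j(T_k)\le\max_l h\{Y(w_l)\}.$$

Adding and pruning are familiar from subspace pursuit (Dai and Milenkovic, 2009) and forward–backward selection (Zhang, 2011). Step 3 is a rotation test (Langsrud, 2005). The algorithm needs upper bounds on $\kappa$ and on the sparsity. It uses neither $\Sigma$ nor the signal strength.

### 2.4 Convergence Analysis

Let $\mathcal K$ be a cone of matrices containing $0$, and define
$$\|u\|_{\mathcal K}=\sup\{|\langle u,b\rangle|:b\in\mathcal K,\ \|b\|_F=1\}.$$
This seminorm is at most $\|u\|_F$, with equality on $\mathcal K$. We require the score to measure it to accuracy $\rho$.

**(C2)** There is a nondecreasing $\psi:\mathbb R\to[0,\infty)$ with the following property. For every $u$ and for $\xi\sim N(0,\Sigma/n)$, the distance $\varepsilon$ from $\psi\{h(u+\xi)\}$ to the interval $[\|u\|_{\mathcal K},\|u\|_F]$ satisfies $E\,d^{\varepsilon^2/\rho^2}\le d$.

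The function $\psi$ may depend on $\Sigma$, since Algorithm 2 only compares scores.

**Theorem 1** Let $k\ge1$. Assume (C1) with $s=(L+2)k$ and (C2). Suppose that all $B_j^\star$ lie in $\mathcal K$ and $|S|\le k$. With probability at least $1-2/d$, the following hold.

(i) The set $T$ produced by Step 1 satisfies $\sum_{j\notin T}\|B_j^\star\|_F^2\le C_\kappa k\rho^2$.

(ii) If $|S|=k$ and $\min_{j\in S}\|B_j^\star\|_F^2>C_\kappa\rho^2$, then $T_k=S$.

## 3. Theoretical Properties

We first give the selection threshold for an arbitrary class, and then the rates attained in polynomial time.

### 3.1 The Variable Selection Threshold

**Theorem 2** (Upper Bound) Assume (C1) with $s=2\tau$, and let
$$\theta\ge\max\{3(1-1/\kappa)^{1/3},\ 5(\log d)^{-1/2}\}.$$
For any $\mathcal C$ and $\Sigma$, if $n\kappa_1>(1+12\theta)^2\nu^\star$, then Algorithm 1 satisfies
$$\sup_{\mathcal B_\tau(\mathcal C)}E|\hat S\triangle S|\le176\,(1+1/\theta)\,d^{-\min(\theta^2,1)}.$$

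**Theorem 3** (Lower Bound) For any $\mathcal C$, any $\Sigma$ and any normalized design, $n<\nu^\star$ implies $\mathcal R\ge1/4$.

The value $\theta=3$ is always admissible. When $\kappa\to1$ and $d\to\infty$, we may take $\theta=\max\{3(1-1/\kappa)^{1/3},(\log d)^{-1/3}\}$. These two choices give our main conclusion.

**Corollary 1** Assume (C1) with $s=2\tau$.

(i) If $n>C\nu^\star/\kappa_1$, then $\mathcal R\le C/d$, whatever the value of $\kappa_2$.

(ii) Let $d\to\infty$ and $\kappa\to1$, with $p,q,\tau,\Sigma$ and $\mathcal C$ varying arbitrarily. For each fixed $\epsilon>0$, we have $\mathcal R\to0$ if $n\ge(1+\epsilon)\nu^\star$, whereas $\mathcal R\ge1/4$ if $n<\nu^\star$.

No convexity, symmetry or monotone likelihood ratio is assumed. The matrices in $\mathcal C$ need not be estimable, and they may have very different sizes. The condition $\kappa\to1$ holds in probability for a normalized standard Gaussian design with $\tau\log d=o(n)$, so $d$ can be much larger than $n$.

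**Remark 1** Corollary 1(ii) turns a sharp solution of the testing problem (2) into a sharp selection theorem. For example, let $\Sigma=I$, $\mathcal C=\{b:\|b\|_F\ge a\}$ and $\log d=o(pq)$. The chi-square test is optimal in (2) by invariance, and its moderate deviations give
$$\nu^\star\sim2a^{-2}\sqrt{pq}\,\big(\sqrt{\log d}+\sqrt{\log\tau}\big).$$

### 3.2 Minimax Rates in Polynomial Time

Write $\mathcal K_a=\{b\in\mathcal K:\|b\|_F\ge a\}$.

**Theorem 4** Assume (C1) with $s=(L+2)\tau$ and (C2). If $n\ge C_\kappa\tau\log d$ and $a^2\ge C_\kappa\rho^2$, then Algorithm 2 outputs $S$ with probability at least $1-7/d$, uniformly over $\mathcal B_\tau(\mathcal K_a)$.

**Theorem 5** In each of the following cases, (C2) holds with $\rho^2=C\Gamma/n$, and the class $\mathcal K_a$ has $c\Gamma/a^2\le\nu^\star\le C\Gamma/a^2$.

(a) *Unstructured coefficients.* Let $\mathcal K=\mathbb R^{p\times q}$, let $\Sigma$ be arbitrary, and take $h(y)=\|y\|_F^2$. Then
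$$\Gamma=\|\Sigma\|_F\sqrt{\log d}+\|\Sigma\|_{op}\log d.$$

(b) *Low rank.* Let $\mathcal K$ consist of the matrices of rank at most $r$, where $r\le p\le q$, and let $\Sigma=I$. Take $h$ as in (a) if $\log d\le r^2$, and as the sum of the $r$ largest squared singular values otherwise. Then
$$\Gamma=\sqrt{pq}\,\min(r,\sqrt{\log d})+\sqrt{rq\log d}+\log d.$$

(c) *Subregions.* Let $\mathcal K$ consist of the matrices supported on some contiguous $p_0\times q_0$ window, where $p_0q_0\le\sqrt{pq}$, and let $\Sigma=I$. Take $h$ to be the largest sum of squares over a window. Then
$$\Gamma=\sqrt{p_0q_0\log(dpq)}+\log(dpq).$$

Under the design conditions of Theorem 4, the minimax selection rate is therefore $a^2\asymp\Gamma/n$, and Algorithm 2 attains it. Since $\Gamma$ does not depend on $\tau$, Theorem 3 with $\tau=1$ shows that this rate is also necessary for a small probability of error. We do not claim that Algorithm 2 attains the sharp constant.

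The testing calculations behind Theorem 5 use standard methods. Related detection rates appear in Blanchard and Fermanian (2021) for (a), and in Carpentier and Nickl (2015) for square low-rank matrices at a fixed level.

## 4. Peak signals and a computational threshold

Pixelwise testing corresponds to a class in which each active predictor has one large entry and its other entries are unrestricted. The test is easy to compute, but joint selection turns out to be hard.

Fix $\alpha\in(0,1)$, $\beta>0$ and $c_0>1$. Let $\Sigma=I$, $\tau=\lfloor n^\alpha\rfloor$ and $d,p,q\in[2n,n^{c_0}]$, and take
$$\mathcal C=\{b:\ n\max_{s,k}b_{sk}^2\ge n^\beta\}.$$
Let $x_1,\dots,x_d$ be independent and uniform on the unit sphere. Call a selector *consistent* if
$$\sup_{\mathcal B_\tau(\mathcal C)}pr(\hat S\neq S\mid x_1,\dots,x_d)\to0\quad\text{in probability}.$$
As in the preceding sections, the supremum is taken after the design is fixed.

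We use a weak form of the hypergraphic planted clique conjecture (Luo and Zhang, 2020). Algorithms may use real arithmetic and sample Gaussian and uniform variables.

**(H)** Fix $\epsilon>0$. Consider testing a random 3-uniform hypergraph on $m$ vertices with edge probability $1/2$ against the same hypergraph with a uniformly planted clique of size at most $m^{1/2-\epsilon}$. For every randomized polynomial-time test, the sum of the two error probabilities has a positive limit inferior.

**Theorem 6** In this setting, the following hold.

(i) A consistent selector exists for every $\beta>0$.

(ii) If $\beta>\alpha-1/2$, a consistent polynomial-time selector exists.

(iii) If $\beta<\alpha-1/2$ and (H) holds, no polynomial-time selector is consistent.

The peak of one predictor can be masked by many small coefficients of the other active predictors at the same pixel. Algorithm 1 removes the mask by fitting all active predictors together. The proof of (iii) shows that an efficient procedure cannot even decide whether $S$ is empty.

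For scalar responses, Chen et al. (2026) found an information-theoretic barrier at $n\approx\tau^2$ for sup-norm recovery when the instance may depend on the design. The barrier here is computational, as (i) shows.

## Appendix: Proofs of Theorems 1–6

We use four published facts. Write $\bar\Phi=1-\Phi$, and let $Z$ be a standard Gaussian vector.

**(F1)** (Borell, 1975) If $F$ is 1-Lipschitz and $pr\{F(Z)>a\}\le\bar\Phi(z)$, then $pr\{F(Z)>a+x\}\le\bar\Phi(z+x)$ for $x\ge0$.

**(F2)** (Chen et al., 2015, Theorem 1) Let $(\xi_1,\dots,\xi_m)$ be centered Gaussian with covariance $H\otimes\Sigma'$, where $H$ is a correlation matrix with $\|H\|_{op}\le\lambda$. For nonnegative $f_i$,
$$E\prod_i f_i(\xi_i)\le\prod_i\{Ef_i(\xi_i)^\lambda\}^{1/\lambda}.$$

**(F3)** (Boucheron et al., 2013, Example 2.12) For symmetric $H$, with probability at least $1-2e^{-t}$,
$$|Z^\top HZ-\mathrm{tr}\,H|\le2\|H\|_F\sqrt t+2\|H\|_{op}t.$$

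**(F4)** (Davidson and Szarek, 2001) For $a\le m$, the singular values of an $m\times a$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

**Proof of Theorem 1.** Enlarge $S$ with zero coefficients so that $|S|=k$. Let $u_j(A)$ be the mean of $Y(v_j(A))$. Put $\psi_j(A)=\psi\{h_j(A)\}$, and let $\varepsilon_j(A)$ be the corresponding distance in (C2).

*A uniform bound on the errors.* Let $J$ be nonempty, either contained in $A$ or disjoint from it, with $|A\cup J|\le(L+2)k$. For $j\in J$, the number $c_j=\|P^\perp_{A\setminus\{j\}}x_j\|$ lies in $[\sqrt{\kappa_1},1]$. We have $v_j=P_A^\perp x_j/c_j$ if $j\notin A$, and $v_j=c_jx_AG_A^{-1}e_j$ if $j\in A$. In both cases the Gram matrix of $(v_j)_{j\in J}$ has norm at most $\kappa$.

By (F2) and (C2), $E\,d^{\sum_J\varepsilon_j^2/(\kappa\rho^2)}\le d^{|J|}$. Hence
$$\sum_{j\in J}\varepsilon_j(A)^2\le3\kappa\rho^2(|J|+|A\triangle S|) \tag{A.1}$$
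fails with probability at most $d^{-2|J|-3|A\triangle S|}$. The sum over $A$ and $J$ is at most $(e^{1/d}-1)e^{1/d^2}\le2/d$. From now on assume (A.1) for all these pairs.

Let $\mu=x_SB_S^\star$, where the rows of $B_S^\star$ are the vectorized coefficients. Put
$$\mathcal E(A)=\sum_{j\in S\setminus A}\|B_j^\star\|_F^2,\qquad Q(A)=\|P_A^\perp\mu\|_F^2.$$
For the sets used below, (C1) gives $\kappa_1\mathcal E(A)\le Q(A)\le\kappa_2\mathcal E(A)$.

Consider a sweep with batch size $\ell\le k$ from a set $T$ with $|S\setminus T|\le\ell$. Throughout it, $|A\triangle S|\le(L+2)\ell$. So whenever $|J|\le(L+1)\ell$, the left side of (A.1) is at most
$$\Delta^2:=3\kappa(2L+3)\ell\rho^2.$$

*Adding a batch.* Let $D=S\setminus A$. Since $B_j^\star\in\mathcal K$,
$$Q(A)=\sum_{j\in D}c_j\langle u_j,B_j^\star\rangle\le\Big(\sum_{j\in D}\|u_j\|_{\mathcal K}^2\Big)^{1/2}\mathcal E(A)^{1/2}.$$
It follows that
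$$\sum_{j\in D}\|u_j\|_{\mathcal K}^2\ge\kappa_1Q(A). \tag{A.2}$$
Because $|D|\le\ell$, the selected batch $J$ satisfies $\sum_J\psi_j^2\ge\sum_D\psi_j^2$. Therefore
$$\Big(\sum_J\|u_j\|_F^2\Big)^{1/2}\ge\sqrt{\kappa_1Q(A)}-2\Delta,$$
and so $\sum_J\|u_j\|_F^2\ge\kappa_1Q(A)/2-4\Delta^2$. By the bound on the Gram matrix, adding $J$ decreases $Q$ by at least $\kappa^{-1}\sum_J\|u_j\|_F^2$. As $\kappa_1\ge1/\kappa$,
$$Q(A\cup J)\le\{1-1/(2\kappa^2)\}Q(A)+4\Delta^2/\kappa.$$
After $L$ batches,
$$Q(A)\le\kappa e^{-L/(2\kappa^2)}\mathcal E(T)+8\kappa\Delta^2. \tag{A.3}$$

*Pruning.* Let $\bar B_j$ be the mean of $\hat B_j(A)$ for the fixed set $A$. Then $u_j=c_j\bar B_j$, and (C1) gives $\sum_{j\in A}\|\bar B_j-B_j^\star\|_F^2\le\kappa Q(A)$.

Let $T'$ be the retained set, $D'=(S\cap A)\setminus T'$ and $F=T'\setminus S$. Then $|D'|\le|F|\le(L+1)\ell$, so $\sum_{D'}\psi_j^2\le\sum_F\psi_j^2$. We bound the left side using $\|\cdot\|_{\mathcal K}$ and the right side using $\|\cdot\|_F$. This gives
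$$\sqrt{\kappa_1}\big\{\|B_{D'}^\star\|_F-\sqrt{\kappa Q(A)}\big\}-\Delta\le\sqrt{\kappa Q(A)}+\Delta.$$
Consequently
$$\mathcal E(T')=\mathcal E(A)+\|B_{D'}^\star\|_F^2\le9\kappa^2Q(A)+8\kappa\Delta^2.$$
By (A.3) and the choice of $L$,
$$\mathcal E(T')\le\mathcal E(T)/4+C_0\ell\rho^2,\qquad C_0=240\kappa^4(2L+3). \tag{A.4}$$

*Counting sweeps.* In Step 1, (A.4) applies with $\ell=k$. Each sweep at least halves $\mathcal E$ while $\mathcal E>4C_0k\rho^2$. Every nonzero value of $\mathcal E$ lies in one of the $k$ intervals $[\|B_j^\star\|_F^2,k\|B_j^\star\|_F^2]$, $j\in S$. A halving sequence has at most $1+\lfloor\log_2k\rfloor\le k$ terms in each interval. Thus $\mathcal E\le4C_0k\rho^2$ within $k^2$ sweeps, and $\mathcal E\le2C_0k\rho^2$ after every later sweep of Step 1. This proves (i) with $C_\kappa=2C_0$.

For (ii), the bound $\mathcal E(T)\le2C_0\ell\rho^2$ implies $|S\setminus T|\le\ell-1$. If $\ell\ge2$, then (A.4) with batch size $\ell-1$ gives $\mathcal E(T')\le2C_0(\ell-1)\rho^2$. Descending to $\ell=1$ yields $T_k=S$. ∎

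The proof of Theorem 2 needs a lemma. It shows that a small reduction of the noise gives any test both smaller errors and a margin.

**Lemma 1** Let $\theta\ge5(\log d)^{-1/2}$ and $\omega=\theta\sqrt{2\log d}$, and write $\xi=(\Sigma/\nu)^{1/2}Z$. For every $y$, the quantity $g(y+\sigma\xi)$ is a 1-Lipschitz function of $Z$. Moreover, for $b\in\mathcal C$,
$$pr\{g(\sigma\xi)>0\}\le d^{-(1+\theta)^2},\qquad pr\{g(b+\sigma\xi)<\omega\}\le\frac{d^{-\theta^2}}{2\tau}.$$

**Proof.** For any test $\chi$, a unit directional derivative of $F(y)=E\chi(y+Z)$ has the form $E\{\chi(y+Z)Z_1\}$. By the Neyman–Pearson lemma this is at most $\Phi'\{\Phi^{-1}(F(y))\}$. So $\Phi^{-1}\circ F$ is 1-Lipschitz, a fact due to Bakry and Ledoux (1996). Rescaling gives the first assertion.

Put
$$f(y)=E\phi(y+\bar\sigma\xi)\in(0,1),\qquad g_0=(\bar\sigma/\sigma)\Phi^{-1}\circ f,$$
and let $R=\sqrt{2\log d}$ and $\gamma=12\theta=1/\sigma-1$. Then $Ef(\sigma\xi)\le e^{-R^2/2}/2$.

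We have $\bar\Phi(x-u)\ge pr(|Z_1-x|\le u)\ge e^{-x^2/2}pr(|Z_1|\le u)$. Using this with $u=1$ and $u=2$, Markov's inequality gives
$$pr\Big\{g_0(\sigma\xi)>-\frac{\bar\sigma}\sigma(\bar\sigma R-1)\Big\}\le\frac{e^{-R^2/2}}{2\bar\Phi(\bar\sigma R-1)}\le0.74\,e^{-\sigma^2R^2/2}\le\bar\Phi(\sigma R-2).$$
Apply (F1) with increment $(1-\sigma)R+2+\omega$. Since $\bar\sigma^2/\sigma-(1-\sigma)=\gamma$ and $\bar\sigma/\sigma\le1+\gamma$,
$$pr\{g_0(\sigma\xi)>-\gamma R+\gamma+3+\omega\}\le\bar\Phi(R+\omega)\le d^{-(1+\theta)^2}.$$
The same argument for $1-\phi$, centered at $b$ and with $R'=\sqrt{2\log\tau}$ in place of $R$, gives
$$pr\{g_0(b+\sigma\xi)<\gamma R'-\gamma-3-\omega\}\le\bar\Phi(R'+\omega)\le d^{-\theta^2}/(2\tau).$$

Now $g=g_0+\gamma+3+2\omega$, so the second bound of the lemma follows from $R'\ge0$. The first follows if $\gamma(R-2)\ge6+3\omega$. This holds because $R\ge3$ and $\omega\ge6$, so that $\gamma(R-2)\ge\gamma R/3=4\omega$. ∎

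**Proof of Theorem 2.** *Reduction to the true model.* For two candidates $M,M'$ take $A=M\cup M'$. Since $N(A)\setminus M\subset N(A)\cap M'$,
$$\eta|M'\setminus M|-z(M)\le\frac\eta2|M\setminus M'|+z(M').$$
Adding the symmetric inequality gives $|M\triangle M'|\le4\{z(M)+z(M')\}/\eta$. Hence
$$|\hat S\triangle S|\le8z(S)/\eta. \tag{A.5}$$
It remains to bound $Ez(S)$, which involves only sets $A\supseteq S$. For each such $A$, the $Z_j(A)$ are independent and distributed as $B_j^\star+\sigma\xi$. At most $d^m/m!$ of these sets have $|A\setminus S|=m$.

*Inactive predictors.* Let $V_A$ count the $j\in A\setminus S$ with $g(Z_j(A))>0$. The first expression in $z(S)$ equals $V_A-m/(1+\theta)$. By Lemma 1 and independence,
$$pr\{V_A\ge m/(1+\theta)\}\le2^md^{-(1+\theta)m}.$$
Therefore
$$\sum_AE\Big(V_A-\frac m{1+\theta}\Big)_+\le\sum_{m\ge1}\frac{(2d^{-\theta})^m}{(m-1)!}\le2e^2d^{-\theta}. \tag{A.6}$$

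*Active predictors.* The second bound in Lemma 1 is too weak for a union bound over $A$ when $\theta$ is small. We first extract the noise common to all these fits.

The covariance of $\hat B(S)$ dominates $I\otimes\Sigma/(n\kappa_2)$. On an enlarged probability space we may thus write $\hat B(S)=Z^0+Z^1$. Here the $Z_j^0$ are independent $N\{B_j^\star,\Sigma/(n\kappa_2)\}$, and $Z^1$ is an independent centered Gaussian array. We take the pair independent of the residuals from model $S$ and of the added noise.

For $j\in S$, we have $\hat B_j(A)-\hat B_j(S)=Y(v)$ with $v$ orthogonal to $x_S$. Hence $\{Z_j(A)-Z_j^0\}_{j\in S}$ is centered Gaussian and independent of $Z^0$. By subtraction, its covariance is
$$\delta^2I\otimes\Sigma/(n\kappa_1),\qquad\delta^2=1-1/\kappa.$$
So, given $Z^0$, the variables $g(Z_j(A))$, $j\in S$, are independent and distributed as $g(Z_j^0+\delta\sigma\xi)$. Their conditional laws do not depend on $A$.

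Call $j\in S$ *bad* if the median of this conditional law is less than $\omega$. Then $pr(j\text{ is bad})\le2pr\{g(B_j^\star+\sigma\xi)<\omega\}$. The expected number of bad indices is therefore at most $d^{-\theta^2}$.

For an index that is not bad, (F1) gives
$$pr\{j\in N(A)\mid Z^0\}\le d^{-\theta^2/\delta^2},$$
which is read as zero if $\delta=0$. Since $\theta\ge3\delta^{2/3}$,
$$\theta^2/\delta^2\ge\max(9,27/\theta)\ge4+2/\theta=2+2/\eta.$$
Let $W_A$ count the indices in $N(A)\cap S$ that are not bad. For integers $t>\eta m/2$,
$$pr(W_A\ge t)\le(\tau d^{-2-2/\eta})^t\le d^{-t-m}.$$
Summing over $t$ and $A$ gives
$$\sum_AE(W_A-\eta m/2)_+\le2e/d. \tag{A.7}$$

Finally, $z(S)$ is at most the number of bad indices plus the two sums of positive parts in (A.6) and (A.7). Thus $Ez(S)\le22d^{-\min(\theta^2,1)}$, and (A.5) completes the proof. ∎

**Proof of Theorem 3.** Suppose that a selector has maximal risk at most $1/4$. Fix a finitely supported prior $\pi$ on $\mathcal C$. We build a test from one observation $y\sim N(b,\Sigma/n)$.

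Draw a uniform $\tau$-set $A$ and a uniform $J\in A$. Generate data $Y_i'$ from (1), with errors $U_i'$, active set $A\setminus\{J\}$ and independent coefficients drawn from $\pi$. Put
$$Y_i=Y_i'+x_{iJ}\Big(y-n^{-1}\sum_lx_{lJ}U_l'\Big).$$
This replaces the noise component along $x_J$ by an independent copy, so the $Y_i$ follow (1) with $B_J^\star=b$. Reject when $J\in\hat S$.

If $b=0$, then given $A\setminus\{J\}$ the data are independent of $J$. The rejection probability is therefore at most $1/\{4(d-\tau+1)\}\le1/(2d)$. If $b\sim\pi$, then given $A$ the data are independent of $J$. The acceptance probability is therefore at most $1/(4\tau)$.

Tests of level $1/(2d)$ form a convex weak-* compact subset of $L^\infty$. The average acceptance probability is affine in $\pi$, and affine and continuous in the test. By the minimax theorem (Fan, 1953), a single test satisfies (2) with $\nu=n$. Hence $\nu^\star\le n$. ∎

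**Proof of Theorem 4.** Let $k^\star=|S|$, and work on the event (A.1) for $k=k^\star$. There $T_{k^\star}=S$.

Consider Step 3 with the fixed set $S$. For each $j\notin S$, rotational invariance shows that $Y(v_j(S)),Y(w_1),\dots,Y(w_{d^2})$ are exchangeable. The stopping inequality thus fails with probability at most $d/(d^2+1)\le1/d$.

It remains to exclude early stopping. Let $|A|<k^\star$ and $m=|S\setminus A|$, so that $|A\triangle S|<2m$. By (A.1) and (A.2),
$$\max_{j\notin A}\psi_j(A)\ge\sqrt{\kappa_1Q(A)/m}-3\sqrt\kappa\rho. \tag{A.8}$$

Let $w$ be a uniform unit vector orthogonal to $x_A$. Let $\pi(A)$ be the probability, given the data, that the distance in (C2) for $Y(w)$ exceeds $6\rho$.

By (F4) and $n\ge C\tau\log d$, the Gram matrix of $m$ independent copies of $w$ has norm at most 4, except with probability $d^{-8m}$. Given such vectors, (F2) and (C2) show that all $m$ distances exceed $6\rho$ with probability at most $d^{-35m/4}$. Hence $E\pi(A)^m\le2d^{-8m}$, and
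$$pr\{\pi(A)>d^{-4}\}\le2d^{-4m}.$$
For each $m$ there are at most $d^{2m}$ sets $A$. So $\pi(A)\le d^{-4}$ for all $|A|<k^\star$, with probability at least $1-1/d$.

The mean of $Y(w)$ is $(P_A^\perp\mu)^\top w$. Writing $w$ as a normalized Gaussian vector and using (F3), its norm is at most $C\{Q(A)\log d/n\}^{1/2}$, except with probability $2d^{-4}$ over $w$.

Before stage $k^\star$ the algorithm draws at most $d^3$ vectors. Except with further probability $3/d$, each of them satisfies, with $A=T_k$,
$$\psi[h\{Y(w_l)\}]\le\tfrac12\sqrt{\kappa_1Q(A)/m}+6\rho,$$
because $n\ge C_\kappa\tau\log d$. Since $Q(A)\ge\kappa_1ma^2$, this is strictly below the right side of (A.8) once $a>2\kappa(6+3\sqrt\kappa)\rho$. As $\psi$ is nondecreasing, the algorithm does not stop early. The failure probabilities sum to at most $7/d$. ∎

**Proof of Theorem 5.** *Upper bounds.* By scaling, take $n=1$. Case (b) with $\log d\le r^2$ follows from (a).

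In the other cases, $\mathcal K$ is a union of subspaces $V$, the score is $h(y)=\sup_V\|P_Vy\|_F^2$, and $m_0=E\|P_V\xi\|_F^2$ does not depend on $V$. In (b), $V$ consists of the matrices whose columns lie in a given $r$-dimensional space. Put $\psi(x)=(x-m_0)_+^{1/2}$ and
$$W=\sup_V\big|\|P_V\xi\|_F^2-m_0\big|,\qquad\Lambda=\sup_V\frac{|\langle P_Vu,\xi\rangle|}{\|P_Vu\|_F},$$
with $0/0=0$. Expanding $\|P_V(u+\xi)\|_F^2$ gives
$$\big|\psi\{h(u+\xi)\}-\|u\|_{\mathcal K}\big|\le2\Lambda+\sqrt W.$$
We claim that, for $t\ge0$ and with probability at least $1-Ce^{-t}$,
$$W+\Lambda^2\le C\Gamma(1+t/\log d). \tag{A.9}$$
In (a) and (c) this follows from (F3) and the Gaussian tail bound, with a union bound over at most $pq$ windows in (c).

In (b), let $\mathcal H$ be the set of symmetric $p\times p$ matrices of rank at most $r$ and operator norm at most one. Then $W\le\sup_{H\in\mathcal H}|\langle H,\xi\xi^\top-qI\rangle|$. The set $\mathcal H$ has a $1/4$-net in operator norm of size $e^{Crp}$. The difference between an element and its net point is a sum of two elements of $\mathcal H/4$. The supremum is therefore at most twice the maximum over the net, and (F3) gives
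$$W\le C\{\sqrt{rq(rp+t)}+rp+t\}.$$
Next, let $\Pi$ project onto the row space of $u$, which has dimension at most $p$. Then $\Lambda\le\|\xi\Pi\|_{\mathcal K}$. This is a 1-Lipschitz function of $\xi$ with mean at most $2\sqrt{rp}$, so $\Lambda^2\le C(rp+t)$. This proves (A.9).

Integrating (A.9) gives (C2) with $\rho^2=C\Gamma/n$. When $a>4\rho$, the test that rejects for $\psi(h)>2\rho$ has both errors at most $d^{-3}$. Hence $\nu^\star\le C\Gamma/a^2$.

*Lower bounds.* Let $b,b'$ be independent draws from a prior on $\mathcal K_a$. The second moment of the likelihood ratio under the null is
$$\mathcal L=E\exp(\nu\langle b,\Sigma^{-1}b'\rangle).$$
By the Cauchy–Schwarz inequality, (2) forces $\mathcal L\ge d/2$.

For (a), a point mass along a leading eigenvector gives $\mathcal L=\exp(\nu a^2/\|\Sigma\|_{op})$. Alternatively, let $\lambda_i$ be the eigenvalues of $\Sigma$, and give $b$ the coordinates $\pm a\lambda_i/\|\Sigma\|_F$ in the eigenbasis, with independent signs. Then $\mathcal L\le\exp\{\nu^2a^4/(2\|\Sigma\|_F^2)\}$. Together these bounds give $\nu^\star\ge c\Gamma/a^2$.

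For (c), choose uniformly one of $N\ge\max(1,\sqrt{pq}/4)$ disjoint windows, and use either prior above inside it. Then $\mathcal L\le1+\mathcal L_0/N$, where $\mathcal L_0$ is the moment for one window. Thus $\mathcal L_0\ge N(d/2-1)$, whose logarithm is at least $c\log(dpq)$. The bounds in (a) now give the result.

For (b), applying (a) to the first $r$ rows gives the terms $\sqrt{rq\log d}+\log d$. For the remaining term take $b=ar^{-1/2}O_1O_2^\top$. Here $O_1,O_2$ are the polar factors of independent standard Gaussian matrices $G_1,G_2$ of sizes $p\times r$ and $q\times r$.

By invariance, $E(G_1\mid O_1)=\mu_1O_1$, where $r\mu_1$ is the expected sum of the singular values of $G_1$. The expected sums of their squares and fourth powers are $rp$ and $rp(r+p+1)\le3rp^2$. Hölder's inequality gives $\mu_1\ge\sqrt{p/3}$. Likewise $\mu_2\ge\sqrt{q/3}$.

By invariance we may fix $b'=ar^{-1/2}\mathrm{diag}(I_r,0)$. Jensen's inequality then gives, for $t=\nu a^2/(r\mu_1\mu_2)<1$,
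$$\mathcal L\le E\exp\Big(t\sum_{i,j\le r}G_{1,ij}G_{2,ij}\Big)=(1-t^2)^{-r^2/2}.$$
If $\nu a^2\le\sqrt{pq}\min(r,\sqrt{\log d})/6$, then $t\le1/2$ and $\mathcal L\le e^{t^2r^2}\le d^{1/4}<d/2$. ∎

**Proof of Theorem 6.** In this proof constants may depend on $\alpha,\beta,c_0$. Put $\Theta_{jv}=\sqrt n\,(B_j^\star)_v$ for each pixel $v$. The vector of the $n$ responses at $v$ is
$$y_v\sim N\Big(\sum_jx_j\Theta_{jv},\,I_n\Big).$$
Fix any constant $C_1$. By (F4) and a union bound, with probability tending to one,
$$\|G_A-I\|_{op}\le\delta:=C(\tau\log n/n)^{1/2}\quad\text{for all }|A|\le C_1\tau. \tag{A.10}$$

*Part (i).* Thresholding the largest absolute entry gives $\nu^\star\le Cn^{1-\beta}\log n=o(n)$. Apply Corollary 1.

*Part (ii).* Let $\epsilon=\beta-\alpha+1/2>0$ and $\lambda=\sqrt n\log n$. Here $\lesssim$ hides powers of $\log n$.

By adding Gaussian noise we can create any fixed number of independent copies of the data, each with a constant noise variance $\sigma_0^2$. We use a fresh copy at each step. There will be boundedly many steps, each succeeding with probability tending to one.

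We maintain an increasing set $T$ of $O(\tau)$ predictors and a decreasing set $H$ of pixels. Let
$$Q_v=\Big\|P_T^\perp\sum_jx_j\Theta_{jv}\Big\|^2.$$
This quantity never increases, and by (A.10) it is within a factor 2 of $\sum_{j\notin T}\Theta_{jv}^2$.

Initially $H$ contains all pixels, and $T$ is the output of Step 1 of Algorithm 2 with $k=\tau$ and the Frobenius score. Theorems 1(i) and 5(a) give $\sum_vQ_v\lesssim\tau\sqrt{pq}$. Each round then has three steps.

(1) Compute $w_v=\|P_T^\perp y_v\|^2-\sigma_0^2(n-|T|)$. By (F3) and the Gaussian tail bound, $|w_v-Q_v|\le Q_v/2+\lambda/4$ for all $v$. Delete from $H$ the pixels with $w_v<\lambda$. Deleted pixels have $Q_v\le3\lambda$ from now on. Retained pixels have $w_v/2\le Q_v\le3w_v$ at this time. Put $W^2=\sum_{v\in H}w_v^2$.

(2) Add to $T$ every $j\notin T$ such that $|x_j^\top P_T^\perp y_v|>n^{\beta/2}/2$ for some $v\notin H$. Schur complements inherit the bound (A.10). So for $v\notin H$,
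$$|x_j^\top P_T^\perp y_v-\Theta_{jv}|\le\delta\sqrt{6\lambda}+C\sqrt{\log n}=o(n^{\beta/2}).$$
Thus only active predictors are added, and every active predictor still missing has its peak in $H$. The number $m$ of missing predictors satisfies $mn^\beta\le2\sum_HQ_v\le6W^2/\lambda$. Multiplying by $m\le\tau$ gives
$$m\le CWn^{-\epsilon/2}. \tag{A.11}$$

(3) If $H$ is empty, stop. Otherwise regress out $T$, renormalize the remaining columns, keep only the pixels in $H$, and multiply pixel $v$ by $\sqrt{w_v}$. This is an instance of (1) with $\kappa\le2$ and error covariance $\sigma_0^2\mathrm{diag}(w_v)$. Run Step 1 of Algorithm 2 with the Frobenius score for each power of two $k\le2\tau$, and add all outputs to $T$. Theorems 1(i) and 5(a), applied to a value $k\in[m,2m]$, show that the new energies $Q_v'$ satisfy
$$\sum_{v\in H}w_vQ_v'\lesssim mW.$$
This bound is trivial when $m=0$.

The weights retained in the next round satisfy $w_v'\le2Q_v'\le6w_v$. By (A.11),
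$$W'^2\le12\sum_Hw_vQ_v'\lesssim n^{-\epsilon/2}W^2.$$
Initially $W^2\le n^{2c_0+3}$ for large $n$. Hence $W<\lambda$ after a number of rounds that depends only on $\epsilon$ and $c_0$. Then $H$ is empty, and (A.11) gives $T\supseteq S$. A final least squares fit on $T$, keeping the predictors with some $|\hat\Theta_{jv}|>n^{\beta/2}/2$, returns $S$.

*Part (iii).* Choose $\epsilon>0$ with $\alpha<1-2\epsilon$ and $\beta<\alpha-1/2-\epsilon$. Let $N=2n$ and $K=\lfloor n^{1/2-\epsilon}\rfloor$. Take an instance of (H) with $2N$ vertices and clique size $K$. Split the vertices into two halves, each labelled by $\mathbb Z_N$. Let $K_1,K_2$ be the parts of the clique, which are empty under the null. Under the alternative both have size at least $K/3$, with probability tending to one.

We first make the data Gaussian, using the rejection and cloning devices of Ma and Wu (2015) and Brennan et al. (2018). Let $\mu_0=1/\log n$, and let $P_1$ be $N(\mu_0,1)$ conditioned on $(-\infty,1/(2\mu_0)]$. For large $n$ its density is at most twice the standard normal density, so $P_0=2N(0,1)-P_1$ is a probability law. Both laws can be sampled by rejection.

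For each triple with two vertices in the first half and one in the second, draw from $P_1$ if the hyperedge is present and from $P_0$ otherwise. Split each draw $\zeta$ into $(\zeta\pm\zeta')/\sqrt2$, with $\zeta'$ an independent standard normal. Assign these two values to the two orderings of the first two vertices, and fill the diagonal with fresh standard normals. Given the clique, and up to total variation $o(1)$, we obtain independent vectors
$$z_{il}\sim N(\mu_0f_{il}/\sqrt2,\ I_N),\qquad(i,l)\in\mathbb Z_N^2.$$
Here $f_{il}=\mathbf 1_{K_1\setminus\{i\}}$ for $(i,l)\in K_1\times K_2$, and $f_{il}=0$ otherwise.

Next we spread the clique with a centered incidence matrix, an idea of Brennan and Bresler (2020). Let $t=\lfloor\tau/K\rfloor$, and let $A_0$ be a uniform $t$-subset of $\mathbb Z_N$. Let $F$ be the circulant matrix with $i$th column $\mathbf 1_{i+A_0}-(t/N)\mathbf 1$. Its nonzero singular values are moduli of nontrivial Fourier coefficients of $\mathbf 1_{A_0}$. By Hoeffding's inequality, $\|F\|_{op}\le C\sqrt{t\log n}$ with probability tending to one.

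We now create the peaks from linear dependencies in the design. Let $x$ be the matrix of the first $N$ columns, labelled by $\mathbb Z_N$. For each $j$, let $c^j$ be the shortest vector with $c_j^j=0$ and $xc^j=-x_j$. By (F4), with probability tending to one, $\|x\|_{op}\le C$, and each matrix obtained by deleting one column has a pseudoinverse of norm at most $C$. Since $x_j$ is uniform and independent of the other columns, it follows that
$$\max_j\|c^j\|_\infty\le C\sqrt{\log n/n}$$
with probability tending to one. So, with $\varsigma=c\sqrt{n/t}/\log n$, all the matrices
$$M_j=\varsigma\,x\,\mathrm{diag}(c^j)F$$
have operator norm at most one. If this fails, the reduction answers arbitrarily.

For pixel $(i,l)$, independently choose $j$ uniformly from $i+A_0$, and set
$$y_{(i,l)}=M_jz_{il}+(I-M_jM_j^\top)^{1/2}\xi_{il},$$
with fresh standard Gaussian vectors $\xi_{il}$. Fill all other pixels with standard Gaussian noise. The pixels are independent with covariance $I_n$. Their means vanish unless $(i,l)\in K_1\times K_2$. In that case, because $xc^j=-x_j$, the mean is $x\Theta_{\cdot,(i,l)}$ with
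$$\Theta_{\cdot,(i,l)}=\frac{\varsigma\mu_0}{\sqrt2}\Big\{\mathrm{diag}(c^j)\sum_{i'\in K_1\setminus\{i\}}\mathbf 1_{i'+A_0}+\frac{t(|K_1|-1)}N\,e_j\Big\}.$$
This vector is supported on $S=K_1+A_0$, and $|S|\le Kt\le\tau$. For large $n$, the square of its $j$th entry is at least
$$\frac{c\,tK^2}{n\log^4n}\ge\frac{c\,n^{\alpha-1/2-\epsilon}}{\log^4n}\ge n^\beta.$$
A given $j\in S$ is chosen by no pixel of $K_1\times K_2$ with probability at most $e^{-K/(3t)}$. Since $K/t\ge cn^{1-2\epsilon-\alpha}$, every $j\in S$ receives a peak with probability tending to one.

Thus, up to events of vanishing probability, the alternative produces model (1) with a nonzero element of $\mathcal B_\tau(\mathcal C)$. The null produces the zero element. Given a consistent polynomial-time selector, the test that rejects when $\hat S\ne\emptyset$ would have vanishing errors, contradicting (H). ∎

## References

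D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123: 259–281, 1996.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 42: 273–325, 2006.

G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730, 2021.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30: 207–216, 1975.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*, 2018.

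C. Butucea, E. Mammen, M. Ndaoud, and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *The Annals of Statistics*, 51: 312–333, 2023.

C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. *The Annals of Statistics*, 46: 1837–1875, 2018.

A. Carpentier and R. Nickl. On signal detection and confidence sets for low rank inference problems. *Electronic Journal of Statistics*, 9: 2675–2688, 2015.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280: 643–689, 2015.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. *IEEE Transactions on Information Theory*, 55: 2230–2249, 2009.

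K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 1: 317–366, 2001.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70: 849–911, 2008.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39: 42–47, 1953.

M. Hao, L. Qu, D. Kong, L. Sun, and H. Zhu. Optimal minimax variable selection for large-scale matrix linear regression model. *Journal of Machine Learning Research*, 22: 1–39, 2021.

Y. Ingster and N. Stepanova. Adaptive variable selection in nonparametric sparse regression. *Journal of Mathematical Sciences*, 199: 184–201, 2014.

D. Kong, B. An, J. Zhang, and H. Zhu. L2RM: Low-rank linear regression models for high-dimensional matrix responses. *Journal of the American Statistical Association*, 115: 403–424, 2020.

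Ø. Langsrud. Rotation tests. *Statistics and Computing*, 15: 53–60, 2005.

S. Liu, Z. Li, Y. Zhang, and J. Yin. Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551, 2025.

K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics*, 39: 2164–2204, 2011.

Y. Luo and A. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. *Conference on Learning Theory*, 2020.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *The Annals of Statistics*, 43: 1089–1116, 2015.

M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66: 2517–2532, 2020.

G. Obozinski, M. Wainwright, and M. Jordan. Support union recovery in high-dimensional multivariate regression. *The Annals of Statistics*, 39: 1–47, 2011.

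H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, and S. Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems*, 2019.

M. Wahl. Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052, 2014.

T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57: 4689–4708, 2011.
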